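# Bandits with Self-Censored Outcomes: Optimal Regret without a Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of observing a reward depends on the reward itself, existing regret guarantees require an auxiliary variable (a mediator), a completeness condition, and finitely many reward values. We show that under additive noise none of these is needed, provided that the missingness mechanism does not see the current action. The mechanism may otherwise be chosen by an adaptive adversary, as long as it reveals each outcome with probability at least $\gamma$. For linear bandits on convex subsets of $\mathbb R^d$, with arbitrary unknown light-tailed noise, we prove that the minimax regret is
$$d\sqrt{T/\gamma}+\sqrt T/\gamma^{3/4}$$
up to logarithmic factors. The first term is the regret when outcomes are missing completely at random. The second is the entire additional price of self-censoring, and it does not grow with the dimension. For $n$ arms the first term becomes $\sqrt{nT/\gamma}$, under a regularity condition on the noise that cannot be dropped. These rates hold even though the gap between two arms cannot be estimated at any polynomial rate.

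## 1 Introduction

Multi-armed bandit (MAB) algorithms learn from the rewards of the actions they choose [2]. In many applications a reward must be reported before it can be used, and the decision to report depends on its value. Listeners rate the songs they feel strongly about [3], and patients who feel worse skip their follow-up visits. Such outcomes are *self-censored*, a basic form of missingness not at random (MNAR). Averages of the reported rewards can then rank the actions incorrectly, however long the experiment runs.

The missing data literature offers several partial remedies. Odds ratios are unaffected by selection on the outcome [4]. Related invariances give estimators under a parametric outcome model [5], and identification under a completeness condition [6]. Zhang et al. [7] give conditions under which additive noise models are largely identifiable under outcome-dependent selection, without finite-sample guarantees. Gaussian parameters can be learned under unknown truncation to a set of bounded complexity [8]. If the observation probability is only bounded below, Ma et al. [9] show that even a Gaussian mean can be estimated only at a logarithmic rate. In the bandit literature, regret bounds are known for feedback that is lost independently of the reward [10, 11] and for reward-dependent delays [10]. MNAR rewards have also been studied in off-policy evaluation, with the next state as an auxiliary variable [12].

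The closest work is that of Mahrooghi, Moradi, Akbari and Kiyavash [1]. They show that the minimax regret is $\tilde\Theta(\sqrt{nT/\gamma})$ when outcomes are missing completely at random (MCAR) and observed with probability $\gamma$. Under MNAR they obtain $\tilde O(\sqrt T)$ regret by solving a linear system for the missingness mechanism. This requires a complete mediator, a known bound on a condition number, a time-invariant mechanism, and finitely many outcomes. They give no lower bound specific to MNAR, and they leave continuous outcomes open.

A respondent who withholds an outcome often leaves no mediator either. We therefore ask whether an agent can learn under self-censoring with no auxiliary variable, and at what cost relative to MCAR. We answer both questions for additive noise and mechanisms that depend on the current action only through its outcome. Our contributions are three-fold.

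First, for $n$ arms and regular noise, we obtain regret $\tilde O(\sqrt{nT/\gamma}+\sqrt T/\gamma^{3/4})$, up to a lower-order term. Second, when actions can be blended, as in linear bandits on a convex set, we remove every assumption on the noise except a tail bound. Third, we prove matching lower bounds. To our knowledge, these are the first sublinear regret bounds under unknown self-censoring that use no auxiliary variable.

Our algorithms use several known devices: the invariance of odds [4], inverse binomial sampling [13], Laplace perturbations as in differential privacy [14], volumetric spanners [15], and elimination with errors amplified by $\sqrt d$ [16]. The new steps are a statistic that turns odds into a ranking of the means, and a test that orients this ranking at the optimal cost.

Section 2 formalizes the problem. Section 3 treats finitely many arms, and Section 4 treats blended actions. Section 5 discusses limitations. The algorithms appear in Appendix A and the proofs in Appendix B.

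## 2 Formalization and Problem Setup

In each round $t=1,\dots,T$, with $T\ge2$, the agent chooses an action $A_t\in\mathcal A$, possibly at random. It earns an outcome $Y_t$, which it sees only if $O_t=1$. The mean reward is an unknown function $\mu:\mathcal A\to[0,1]$, and the regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(a)-\mu(A_t)\Big).$$

**Assumption 1 (Additive noise).** $Y_t=\mu(A_t)+\xi_t$. The variable $\xi_t$ is independent of the past and of the agent's randomization. It has a fixed, unknown, centered law with $\mathbb P(|\xi_t|>x)\le2e^{-x}$ for all $x\ge0$.

**Assumption 2 (Blind self-censoring).** Before round $t$, an adversary chooses a measurable function $\gamma_t:\mathbb R\to[\gamma,1]$. Given everything else up to and including $Y_t$, the indicator $O_t$ is Bernoulli with mean $\gamma_t(Y_t)$.

The adversary knows $\mu$, the noise law, the algorithm, and the entire past, including the hidden outcomes. It does not see the agent's current randomization. When $\gamma_t$ is fixed, this is the MNAR graph of [1] with the mediator and the edge from the action to the missingness indicator removed. The agent knows $T$ and the lower bound $\gamma\in(0,1]$, and nothing else about $\gamma_t$.

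We write $\ell=20\log T$ and $\Gamma=\log(1/\gamma)$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides only an absolute constant and a fixed power of $\log T$.

## 3 MAB with Self-Censored Outcome

Throughout this section, $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. Blindness is useless if the outcome reveals which arm was pulled. The following condition rules this out.

**Definition 1.** A law on $\mathbb R$ is *$\Lambda$-regular* if it is within total variation $T^{-3}$ of a density whose logarithm is $\Lambda$-Lipschitz.

The standard Laplace and logistic laws are $1$-regular. The standard Gaussian is $O(\sqrt{\log T})$-regular, as one sees by continuing its log-density linearly in the far tails. Convolving a $\Lambda$-regular law with any other law preserves $\Lambda$-regularity. In particular, the noise may be skewed and may have many modes.

### 3.1 Comparing Arms

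Suppose the noise has density $g$, and the agent randomizes uniformly between two arms with means $u_1$ and $u_0$. Given an observed outcome $y$, the odds that it came from the first arm are $g(y-u_1)/g(y-u_0)$, whatever the mechanism. We integrate the log-odds against *Lebesgue measure*, which the adversary cannot distort:
$$\int_y^{y'}\log\frac{g(x-u_1)}{g(x-u_0)}\,dx=\int_{u_0}^{u_1}\log\frac{g(y-u)}{g(y'-u)}\,du.\tag{1}$$

For nearby arms, the right side is approximately $\lambda(u_1-u_0)$, where $\lambda$ is the drop in the log-density of the outcome between $y$ and $y'$. The factor $\lambda$ is unknown, but all pairs of arms share it. The left side can be estimated at the parametric rate, by cutting the interval into narrow bins and recording how long each arm takes to appear in each bin. This ranks all the arms at the MCAR cost, up to one global reversal.

It remains to find the sign of $\lambda$. The mechanism can make a valley of the density look like a peak, so the histogram of observed outcomes is misleading. We start from every point where the observed density is at least of order $\gamma$, and move right until it falls below a small multiple of $\gamma^{3/2}$. The true density there is at most a small multiple of $\sqrt\gamma$. Hence every such interval has $\lambda>-\Gamma/2$, while one that starts at a true peak has $\lambda>\Gamma/2$. The interval with the largest $|\lambda|$ therefore has $\lambda>0$.

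### 3.2 Regret Bounds

**Theorem 1 (Regret guarantee for Algorithm 4).** Under Assumptions 1 and 2, suppose the noise is $\Lambda$-regular for a known $\Lambda\ge1$. Then
$$\mathbb E[R_T]=\tilde O\left(\sqrt{\frac{nT}{\gamma}}+\frac{\sqrt T}{\gamma^{3/4}}+\frac{n\,e^{4\Lambda}}{\gamma^{3/2}}\right).$$

The leading terms do not depend on the shape of the noise. For standard Gaussian noise, $e^{4\Lambda}=T^{o(1)}$. The next result shows that both leading terms are necessary.

**Theorem 2 (Minimax lower bound for $n$ arms).** Let $T\ge\max\{n/\gamma,\gamma^{-3}\}$. For every policy there is an instance satisfying Assumptions 1 and 2, with a time-invariant mechanism and $C(1+\Gamma)$-regular noise, on which
$$\mathbb E[R_T]\ge c\left(\sqrt{\frac{nT}{\gamma}}+\frac{\sqrt T}{\gamma^{3/4}}\right).$$

The two bounds match up to logarithms when $\Lambda\ge C(1+\Gamma)$ and $T\ge ne^{8\Lambda}/\gamma^2$. In that regime, if $n\ge\gamma^{-1/2}$, adversarial self-censoring is no harder than MCAR.

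**Discussion 1.** The algorithms of [1] build confidence bounds for the means. That approach cannot give Theorem 1, because even differences of means are hard to estimate.

**Proposition 1.** Let $n=2$ and $\gamma\le1/2$. For every policy and every estimator of $\mu(1)-\mu(2)$, there is an instance satisfying Assumptions 1 and 2, with Gaussian noise of variance in $[1/2,1]$, on which the expected absolute error after $T$ rounds is at least $c/\log T$.

**Discussion 2.** None of the three structural hypotheses of Theorem 1 can simply be deleted.

**Proposition 2.** Let $n=2$ and $\gamma\le1/2$. The minimax regret is at least $cT$ if any one of the following is allowed:

1. the mechanism depends on the current arm;
2. the noise is not additive, even if both arms have the same three-point support;
3. the noise is not regular.

## 4 Bandits with Blended Actions and Arbitrary Noise

Doses, budgets and portfolios can be combined continuously. We now let $\mathcal A\subset\mathbb R^d$ be compact and convex, and let $\mu$ be affine. This is the stochastic linear bandit. One special case is the simplex on $n$ arms, where the blend $x$ yields the outcome $\sum_ax_a\mu(a)+\xi$. A blend is a single action, and differs from a random choice of arm.

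Here the third obstruction in Proposition 2 disappears. The noise may be discrete or singular, and it may have structure at every scale.

**Theorem 3 (Regret guarantee for Algorithm 5).** Under Assumptions 1 and 2 alone, for every compact convex $\mathcal A\subset\mathbb R^d$ and every $T\ge2$,
$$\mathbb E[R_T]=\tilde O\left(d\sqrt{\frac T\gamma}+\frac{\sqrt T}{\gamma^{3/4}}\right).$$
If $\mathcal A$ is the simplex on $n$ arms, the factor $d$ can be replaced by $\sqrt n$.

The agent creates the regularity it needs by adding a Laplace perturbation to its action, along the direction it is testing. The resulting perturbation of the outcome has an unknown scale. However, that scale is proportional to the gap being tested, which is exactly what (1) requires.

One difficulty remains. Along a direction with a tiny gap, the perturbation smooths almost nothing, and the mechanism could imitate a large gap. Before discarding any action, the algorithm therefore verifies the gap while perturbing along a whole spanning set of directions.

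**Theorem 4 (Minimax lower bound for blended actions).** Let $\mathcal A=[-1,1]^d$ and $D=d^2$, or let $\mathcal A$ be the simplex on $n\ge2$ arms and $D=n$. Let $T\ge\max\{D/\gamma,\gamma^{-3}\}$. For every policy there is an instance satisfying Assumptions 1 and 2, with a time-invariant mechanism, on which
$$\mathbb E[R_T]\ge c\left(\sqrt{\frac{DT}{\gamma}}+\frac{\sqrt T}{\gamma^{3/4}}\right).$$

Thus Theorem 3 is optimal up to logarithms, simultaneously in the horizon, the dimension and the observation probability.

## 5 Limitations and Concluding Remarks

We determined the minimax regret of bandits with additive noise under blind self-censoring. The agent's own randomization takes the place of the mediator, and the mechanism is never estimated.

Our model and the MNAR model of [1] are not nested. Theirs allows arm-specific mechanisms and non-additive outcomes, and by Proposition 2 these call for additional information, such as a mediator. Our algorithms need a lower bound on the observation probability and an upper bound on the scale of the outcomes. We have not optimized the constants or the logarithmic factors, which are large, and we report no experiments. We also do not address the cost of computing a spanner for a general convex set. Contextual problems remain open.

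# Appendix

Appendix A specifies the algorithms, and Appendix B proves all the results.

## A Main Algorithms

Every algorithm stops when the horizon is reached. Ties are broken arbitrarily. A routine whose output would be undefined returns zeros.

### A.1 Trials and Scores

A *trial* with $k\ge2$ labels lasts $N$ rounds. In each round the agent draws a label $J$ uniformly from $\{0,\dots,k-1\}$, and plays an action determined by $J$ and fresh randomness. In all our trials the outcome has the form
$$Y=u_J+\zeta,$$
where the $u_j$ are unknown constants and $\zeta$ is independent of $J$. Let $\rho_u=\max_ju_j-\min_ju_j$.

A trial has parameters $\delta\in(0,1]$, $\bar\Lambda>0$ and $b>0$. It is *admissible* if the law of $\zeta$ is $\Lambda$-regular for some $\Lambda\le\bar\Lambda$ with $\Lambda\rho_u\le b$. For a small absolute constant $c_0$, set
$$w=c_0\min\Big\{\frac{\delta^2}{\ell^2},\frac{\delta}{\bar\Lambda\ell}\Big\},\qquad m=ke^b\ell.$$

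Partition $\mathbb R$ into bins $[iw,(i+1)w)$. Let $N_B$ be the number of observed outcomes in bin $B$. The bin is *full* if $N_B\ge m$. A *full interval* is a union of consecutive full bins.

Let $R_{B,j}$ be the number of observed outcomes in $B$ that arrive before the first one with label $j$. With $H(x)=\sum_{i=1}^x1/i$, the *score* of label $j$ on a full interval $I$ is
$$S_j(I)=-w\sum_{B\subset I}H(R_{B,j}).$$
Finally, fix $b_0=10^{-3}$.

**Algorithm 1: Profile$(\delta,\bar\Lambda)$.**

1. Run the trial with $b=b_0$ and $N=\lceil500m/(\gamma w)\rceil$.
2. Find a full interval $\hat I$ maximizing $W(I)=\max_jS_j(I)-\min_jS_j(I)$.
3. Return the scores $s_j=S_j(\hat I)$ and their spread $W=W(\hat I)$.

**Algorithm 2: Sign$(\delta,\bar\Lambda,b)$, for $k=2$.**

1. Run the trial with $N=\lceil15000\,e^{2b}m/(\gamma^{3/2}w)\rceil$.
2. Call a bin *heavy* if $N_B\ge\gamma Nw/100$.
3. For each heavy bin $B$, let $I_B$ be the longest full interval whose leftmost bin is $B$. Set $X_B=S_1(I_B)-S_0(I_B)$.
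4. Return $Z=\frac12(\max_BX_B+\min_BX_B)$.

The lengths of these two routines are, respectively,
$$\tilde O\Big(\frac k\gamma\Big(\frac1{\delta^2}+\frac{\bar\Lambda}\delta\Big)\Big)\quad\text{and}\quad\tilde O\Big(\frac{e^{3b}}{\gamma^{3/2}}\Big(\frac1{\delta^2}+\frac{\bar\Lambda}\delta\Big)\Big).\tag{2}$$

### A.2 Elimination

The next algorithm has three steps, Shape, Size and Orient, which are implemented separately in the two settings. They play only actions in the active set $\mathcal K$.

**Algorithm 3: Eliminate$(\mathcal K,Q)$.** Set $\epsilon=1$ and $\epsilon_*=\sqrt{Q/T}$. While $\epsilon\ge\epsilon_*$ and $\mathcal K$ has more than one point:

1. *Shape.* Obtain a function $s:\mathcal K\to\mathbb R$. Let $x^+$ and $x^-$ maximize and minimize it.
2. *Size.* Obtain a number $W$ that measures the gap between $x^+$ and $x^-$.
3. If $W\le201\ell\epsilon$, halve $\epsilon$ and start the next iteration.
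4. *Orient.* Estimate the sign of $\mu(x^+)-\mu(x^-)$. If it is negative, replace $s$ by $-s$.
5. Keep only the $x\in\mathcal K$ with $\max s-s(x)\le\frac14(\max s-\min s)$.

Afterwards, play any action in $\mathcal K$.

**Algorithm 4: Finitely many arms.** In each trial, the labels are arms.

1. Say that $a$ *beats* $a'$ if Sign$(\delta,\Lambda,\Lambda)$ returns $Z>\delta$. Here $\delta=b_0/(4\Lambda)$, label $1$ is $a$, and label $0$ is $a'$.
2. Start with arm $1$ as leader. Scan the other arms, replacing the leader whenever the next arm beats it.
3. Test the final leader against every other arm, and remove the arms it beats.
4. Run Eliminate on the remaining arms, with $Q=n/\gamma+\gamma^{-3/2}$ and the following steps.
   - Shape returns the scores of Profile$(\epsilon/8,\Lambda)$ on $\mathcal K$.
   - Size returns the spread of Profile$(\epsilon,\Lambda)$ on $x^+,x^-$.
   - Orient returns the sign of Sign$(\epsilon,\Lambda,b_0)$, with label $1$ for $x^+$ and label $0$ for $x^-$.

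### A.3 Blended Actions

Let $\mathcal K$ be convex. For $v\in\mathcal K-\mathcal K$, fix $x,x'\in\mathcal K$ with $v=x-x'$, and put $\operatorname{mid}(v)=(x+x')/2$. Then $\operatorname{mid}(v)+\tau v\in\mathcal K$ whenever $|\tau|\le1/2$. Let $h=b_0/(8\ell)$.

A *perturbed trial* has directions $v_1,v_2,\ldots\in\mathcal K-\mathcal K$ and nonnegative weights $\omega_i$ that sum to one. On drawing label $J$, it plays
$$\sum_i\omega_i\Big(\operatorname{mid}(v_i)+\Big(\frac{L_i}{4\ell}+h\,\mathbb 1\{J=i\}\Big)v_i\Big)\in\mathcal K.$$
The $L_i$ are fresh independent standard Laplace variables, conditioned on $|L_i|\le\ell$.

The routine **Ratio**$(v,v';\eta)$ uses directions $v,v'$, weights $\frac12,\frac12$ and labels $0,1,2$. It runs Profile$(h\eta/8000,\,8\ell/\eta)$ and returns $(\chi,\chi')=(s_1-s_0,\,s_2-s_0)$.

An *$(r,\beta)$-spanner* consists of $v_1,\dots,v_r\in\mathcal K-\mathcal K$ and linear forms $\alpha_i$ such that, for all $v\in\mathcal K-\mathcal K$,
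$$v=\sum_i\alpha_i(v)v_i,\qquad\sum_i|\alpha_i(v)|\le\beta.$$

By [15], every compact subset of $\mathbb R^d$ contains at most $12d$ vectors that express each of its elements with a coefficient vector of Euclidean norm at most one. The minimum-norm coefficients are linear in the element, so we may take $(r,\beta)=(12d,\sqrt{12d})$. For a face of the simplex, the edges from one vertex give $(r,\beta)=(n,2)$. In both cases we pad with zero vectors if necessary.

**Algorithm 5: Blended actions.** Run Eliminate on $\mathcal A$ with $Q=r\beta^2/\gamma+\gamma^{-3/2}$. On the simplex, replace $\mathcal K$ after step 5 by the convex hull of the surviving vertices of the simplex. In each iteration, take a spanner of the current set, put $\eta=\epsilon/(24\beta)$, and use the following steps.

- *Shape.*
  1. Set $v_0=v_1$. For $i=2,\dots,r$, call Ratio$(v_i,v_0;\eta)$, and set $v_0=v_i$ if $|\chi|>2|\chi'|$.
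  2. For each $i=1,\dots,r$, start from $z_i=0$. For $\sigma=3,\frac32,\frac34,\dots$, while $\sigma\ge\eta$, call Ratio$((v_i-z_iv_0)/8,\ \sigma v_0/8;\ \eta)$. Clip $\chi/\chi'$ to $[-1,1]$, using $0$ if $\chi'=0$, and add $\sigma$ times the result to $z_i$.
  3. Return $s(x)=\sum_iz_i\alpha_i(x-x_0)$, for a fixed $x_0\in\mathcal K$.
- *Size.* Use labels $0,1$. The first direction is $x^+-x^-$, with weight $1/2$. The other directions are the spanner vectors, each with weight $1/(2r)$. Return $2/h$ times the spread of Profile$(h\epsilon/2,\ 8\ell r\beta/\epsilon_*)$.
- *Orient.* Use the single direction $x^+-x^-$, and return the sign of Sign$(h\epsilon,\ 4\ell/\epsilon,\ b_0)$.

We always have $|z_i|\le6$, and $\mathcal K-\mathcal K$ is convex and symmetric. Hence all the directions above belong to $\mathcal K-\mathcal K$. Since $s$ is affine, $\mathcal K$ remains compact and convex.

## B Technical Proofs

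### B.1 The Two Routines

For an admissible trial, let $g$ be the density that Definition 1 provides for $\zeta$. Define
$$\bar g(y)=\frac1k\sum_jg(y-u_j),\qquad p_j(y)=\frac{g(y-u_j)}{k\,\bar g(y)}.$$
For an interval $I$ with endpoints $y<y'$, put $\lambda(I)=\log\bar g(y)-\log\bar g(y')$. Let $\mathcal B$ be the set of bins that meet $[-2\ell,2\ell]$.

**Lemma 1 (Scores).** Consider an admissible trial with $5k\ell/w\le N\le T$. There is a bin $B^*\in\mathcal B$ with $\bar g\ge1/20$ on its closure. Conditionally on the past, with probability at least $1-2T^{-2}$, the following all hold.

(a) Every full bin and its right neighbor belong to $\mathcal B$.

(b) For every $B\in\mathcal B$ and every $y$ in its closure,
$$\tfrac14\gamma Nw\,\bar g(y)-\ell\le N_B\le4Nw\,\bar g(y)+\ell.$$

(c) On every full interval $I$, the scores are defined, $|\lambda(I)|\le\ell$, and for all $i,j$,
$$\big|S_i(I)-S_j(I)-\lambda(I)(u_i-u_j)\big|\le2b|u_i-u_j|+\delta.$$

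*Proof.* **Deterministic facts.** We have $|\mathcal B|\le5\ell/w\le T$, $k\le T$ and $\Lambda w\le1/2$. The function $\log\bar g$ is $\Lambda$-Lipschitz, so $\bar g$ varies by at most a factor of $2$ on a closed bin. Also $\log p_j$ is $2\Lambda$-Lipschitz. Since $\Lambda\rho_u\le b$,
$$|\log g(y-u)-\log\bar g(y)|\le b\qquad\text{for all }u\in[\min_ju_j,\max_ju_j].\tag{3}$$
In particular, $p_j\ge e^{-b}/k$.

Assumption 1 gives $\mathbb P(|Y|>1+x)\le2e^{-x}$. Therefore $\int_{-3}^3\bar g\ge1-2e^{-2}-T^{-3}\ge0.6$. Some point of $[-3,3]$ has $\bar g\ge1/10$, and we take its bin as $B^*$. The same tail bound shows that all outcomes lie in $[-\ell-1,\ell+1]$, except with probability $2Te^{-\ell}$. This gives (a).

**Coupling.** Write $O_t=\mathbb 1\{U_t\le\gamma_t(Y_t)\}$, with independent uniform variables $U_t$. Couple $\zeta_t$ maximally with a variable $\zeta'_t$ of density $g$, independently of $J_t$, $U_t$ and the past. Put $Y'_t=u_{J_t}+\zeta'_t$ and $O'_t=\mathbb 1\{U_t\le\gamma_t(Y'_t)\}$, with the same functions $\gamma_t$. The primed and actual data agree, except with probability $NT^{-3}\le T^{-2}$. We analyze the primed data and drop the primes.

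**Counts.** Let $P_B=\int_B\bar g$. Whatever the adversary does,
$$\sum_t\mathbb 1\{Y_t\in B,\ U_t\le\gamma\}\le N_B\le\sum_t\mathbb 1\{Y_t\in B\}.$$
These sums are binomial, with means $\gamma NP_B$ and $NP_B$. By Chernoff's bound, a binomial variable with mean $\nu$ lies in $[\nu/2-\ell,\ 2\nu+\ell]$, except with probability $2e^{-\ell}$. Since $P_B/(w\bar g(y))\in[1/2,2]$, this gives (b).

On the closure of a full bin, (b) and $m\ge2\ell$ imply $\bar g\ge\ell/(4Nw)$. Also $\bar g\le2/w$ everywhere, because $P_B\le1$. Hence $|\lambda(I)|\le\log(8N/\ell)\le\ell$ on full intervals.

**Waiting times.** Fix a label $j$. Given the past, $Y_t$ and $U_t$, the event $J_t=j$ has probability $p_j(Y_t)$. We can thus write it as $\{V_t\le p_j(Y_t)\}$, where $V_t$ is uniform and independent of the past, $Y_t$ and $U_t$.

Store $V_t$ at position $(B,i)$ of an array if round $t$ yields the $i$-th observed outcome in $B$. Because $\gamma_t$ depends only on the past, this position is determined before $V_t$ is revealed. No position is used twice. After filling the unused positions with fresh uniform variables, we therefore obtain an i.i.d. uniform array.

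Let $R_B^-$ be the number of initial entries of row $B$ that exceed $\sup_Bp_j$. Define $R_B^+$ in the same way with $\inf_Bp_j$. These variables are geometric, and they are independent across bins. If $N_B>R_B^+$, then label $j$ appears in $B$, and
$$R_B^-\le R_{B,j}\le R_B^+.\tag{4}$$
Moreover, $\mathbb P(R_B^+\ge m)\le\exp(-me^{-b}/k)=e^{-\ell}$. Outside these events, the scores are defined on all full intervals.

Suppose $R$ counts the failures before the first success, with success probability $p$. Then
$$\mathbb EH(R)=\sum_{i\ge1}\frac{(1-p)^i}{i}=-\log p.$$
The variable $X=p(R+1)$ satisfies $\mathbb EX=1$ and $\mathbb P(X\le x)\le x$. Also $0\le H(R)-\log(R+1)\le1$. It follows that
$$\mathbb P\big(|H(R)+\log p|>1+x\big)\le2e^{-x},$$
uniformly in $p$.

Fix an interval $I$ made of bins in $\mathcal B$. Bernstein's inequality shows that each of the sums $w\sum_{B\subset I}H(R_B^\pm)$ is within
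$$Cw\big(\sqrt{|\mathcal B|\ell}+\ell\big)\le C'\ell\sqrt w$$
of its mean, except with probability $2e^{-\ell}$. Both means are within $2\Lambda w\cdot5\ell$ of $-\int_I\log p_j$. Take a union bound over at most $T^2$ intervals and $T$ labels. By (4), for $c_0$ small enough, every full interval satisfies
$$\Big|S_j(I)-\int_I\log p_j\Big|\le C'\ell\sqrt w+10\ell\Lambda w\le\delta/2.$$

Finally, $p_i/p_j=g(\cdot-u_i)/g(\cdot-u_j)$. Identity (1) holds because the derivative of $u\mapsto\int_{y-u}^{y'-u}\log g$ is $\log g(y-u)-\log g(y'-u)$. By (3), this derivative is within $2b$ of $\lambda(I)$. This proves (c).

The total failure probability is at most $T^{-2}+9T^3e^{-\ell}\le2T^{-2}$. ∎

Both routines satisfy $N\ge5k\ell/w$, and every completed trial has $N\le T$. At most $T$ trials are completed. Thus, with probability at least $1-2/T$, the conclusions of Lemma 1 hold for every completed admissible trial. The complementary event adds at most $2$ to the expected regret. In the upper bound proofs we work on the good event.

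**Lemma 2 (Profile).** In an admissible trial, Profile satisfies
$$\rho_u/2-\delta\le W\le2\ell\rho_u+\delta.$$
Moreover, there is $\kappa\in\mathbb R$ such that, for all $i,j$,
$$|u_i-u_j-\kappa(s_i-s_j)|\le\rho_u/250+8\delta.$$

*Proof.* Let $I^*$ start at the left endpoint of $B^*$ and end at the first later bin endpoint where $\bar g<1/60$. Such an endpoint exists because $\bar g$ is integrable and log-Lipschitz. Then $\lambda(I^*)>\log3>1$.

By Lemma 1(b), a bin of $I^*$ that lies in $\mathcal B$ has $N_B\ge500m/240-\ell\ge m$. Induction from left to right, using Lemma 1(a), shows that $I^*$ is full.

By Lemma 1(c), every full interval satisfies
$$\big|W(I)-|\lambda(I)|\rho_u\big|\le2b_0\rho_u+\delta.$$
Applying this to $I^*$ and to $\hat I$ gives the bounds on $W$. It also gives
$$|\lambda(\hat I)|\rho_u\ge(1-4b_0)\rho_u-2\delta.$$

If $\rho_u\le8\delta$, take $\kappa=0$. Otherwise $|\lambda(\hat I)|\ge1/2$. Taking $\kappa=1/\lambda(\hat I)$ in Lemma 1(c) then gives an error of at most $4b_0\rho_u+2\delta$. ∎

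**Lemma 3 (Sign).** In an admissible trial, let $\Delta=u_1-u_0$. If $\Delta\ge0$, then $Z\ge\Delta-\delta$. If $\Delta\le0$, then $Z\le\Delta+\delta$.

*Proof.* We have $\gamma Nw\ge15000\,e^{2b}m/\sqrt\gamma$ and $m\ge2\ell$. So heavy bins are full, and Lemma 1(b) gives three facts.

- The bin $B^*$ is heavy, since $N_{B^*}\ge\gamma Nw/80-\ell\ge\gamma Nw/100$.
- On a heavy bin, $4Nw\bar g\ge\gamma Nw/100-\ell\ge\gamma Nw/200$. Thus $\bar g\ge\gamma/800$.
- On a bin of $\mathcal B$ that is not full, $\bar g\le4(m+\ell)/(\gamma Nw)\le e^{-2b}\sqrt\gamma/2500$.

The right endpoint of each $I_B$ lies in a bin of the third kind. Since $2500/800>e$, we obtain
$$\lambda(I_B)\ge-\Gamma/2+2b+1\ \text{ for every heavy }B,\qquad\lambda(I_{B^*})\ge\Gamma/2+2b+1.$$
If $\Delta\ge0$, Lemma 1(c) yields
$$\min_BX_B\ge(1-\Gamma/2)\Delta-\delta,\qquad\max_BX_B\ge(1+\Gamma/2)\Delta-\delta.$$
Averaging proves the first claim. Exchanging the labels proves the second. ∎

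### B.2 Elimination

In an iteration of Algorithm 3, write $\rho=\max_{\mathcal K}\mu-\min_{\mathcal K}\mu$ and $\Delta=\mu(x^+)-\mu(x^-)$. Call the iteration *early* if it starts with $\rho\ge\epsilon_*$. Since $\mathcal K$ only shrinks, the early iterations come first. We will verify three properties in every early iteration.

**(E1)** There is $\kappa\in\mathbb R$ with $|\mu(x)-\mu(x')-\kappa(s(x)-s(x'))|\le\rho/100+\epsilon$ for all $x,x'\in\mathcal K$.

**(E2)** $|\Delta|/2-\epsilon\le W\le2\ell|\Delta|+\epsilon$.

**(E3)** Orient is correct whenever $|\Delta|>\epsilon$.

**Lemma 4 (Elimination).** Suppose that $Q\ge1$, that the initial set contains an optimal action, and that (E1)–(E3) hold in early iterations. Then there are $O(\ell)$ early iterations. Each round of an early iteration has regret at most $1000\ell\epsilon$. Each later round has regret at most $1000\ell\epsilon_*$.

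*Proof.* We show that early iterations preserve two invariants: $\mathcal K$ contains an optimal action, and $\rho\le1000\ell\epsilon$. Both hold initially.

Put $E=\rho/100+\epsilon$ and $\hat\rho=|\kappa|(\max s-\min s)$. By (E1), both $\rho$ and $|\Delta|$ are within $E$ of $\hat\rho$. Hence $|\Delta|\ge0.98\rho-2\epsilon$.

Suppose $W\le201\ell\epsilon$. Then (E2) gives $0.98\rho\le(402\ell+4)\epsilon$, so $\rho\le500\ell\epsilon$. Halving $\epsilon$ preserves the invariants.

Suppose instead that $W>201\ell\epsilon$. Then (E2) gives $\rho\ge|\Delta|>100\epsilon$. Thus $E\le\rho/50$ and $|\Delta|\ge0.96\rho>E$. By (E1), $\kappa$ has the sign of $\Delta$. By (E3), after step 4 property (E1) holds with $\kappa>0$. Every optimal $x^*\in\mathcal K$ then satisfies
$$\kappa(\max s-s(x^*))\le E\le\hat\rho/4,$$
so it survives. The range of $\mu$ on the surviving set is at most $\hat\rho/4+E\le\rho/2$. On the simplex, an optimal vertex survives, and the convex hull of the surviving vertices lies in the surviving set. The same conclusions therefore hold there.

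Each early iteration thus halves $\epsilon$ or $\rho$. Both start at most $1$, and both are at least $\epsilon_*\ge T^{-1/2}$ at the start of an early iteration. So there are $O(\ell)$ early iterations. When they end, the active set contains an optimal action and has range at most $1000\ell\epsilon_*$. All later actions lie in that set, whatever the later iterations do. ∎

### B.3 Proof of Theorem 1

The trials in steps 2 and 3 of Algorithm 4 are admissible, because all gaps are at most $1$. By Lemma 3, an arm can beat only a strictly worse arm, and it does beat any arm that is worse by more than $2\delta$.

The leader's mean therefore never decreases, and the final leader is within $2\delta$ of optimal. Every optimal arm survives step 3, and every survivor is within $4\delta=b_0/\Lambda$ of optimal. By (2), these steps take $\tilde O(n\Lambda^2e^{3\Lambda}\gamma^{-3/2})$ rounds.

All later trials have $\Lambda\rho_u\le b_0$, so they are admissible. Lemma 2 gives (E1) and (E2), and Lemma 3 gives (E3). By (2), an iteration takes $\tilde O(Q(\epsilon^{-2}+\Lambda\epsilon^{-1}))$ rounds. Lemma 4 bounds the regret of Eliminate by
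$$\tilde O(Q/\epsilon_*+Q\Lambda+T\epsilon_*)=\tilde O(\sqrt{QT}+Q\Lambda).$$
Since $Q=n/\gamma+\gamma^{-3/2}$ and $\Lambda^2\le e^\Lambda$, the theorem follows. ∎

### B.4 Proof of Theorem 3

Let $\theta$ be the linear part of $\mu$, so that $\theta(x-x')=\mu(x)-\mu(x')$. In a perturbed trial, $Y=u_J+\zeta$ with
$$u_0=0,\qquad u_j=h\,\omega_j\theta(v_j),\qquad\zeta=\text{constant}+\xi+\frac1{4\ell}\sum_i\omega_i\theta(v_i)L_i.$$

Replace the $L_i$ whose coefficient is largest in absolute value by an unconditioned Laplace variable. This changes the law of $\zeta$ by at most $e^{-\ell}\le T^{-3}$ in total variation. Convolution preserves the Lipschitz bound on a log-density. So, provided the denominator is nonzero, $\zeta$ is $\Lambda$-regular with
$$\Lambda=\frac{4\ell}{\max_i\omega_i|\theta(v_i)|},\qquad\text{and}\qquad\Lambda\rho_u\le8\ell h=b_0.\tag{5}$$
A perturbed trial is therefore admissible as soon as this $\Lambda$ is at most $\bar\Lambda$.

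**Lemma 5 (Ratio).** If $M=\max\{|\theta(v)|,|\theta(v')|\}\ge\eta$, then there is $\kappa\in\mathbb R$ such that the output of Ratio$(v,v';\eta)$ satisfies
$$|\theta(v)-\kappa\chi|\le M/100,\qquad|\theta(v')-\kappa\chi'|\le M/100.$$
Every call takes $\tilde O(1/(\gamma\eta^2))$ rounds.

*Proof.* By (5), $\Lambda=8\ell/M\le8\ell/\eta$, so the trial is admissible. Also $\rho_u\le hM$. Multiply the last bound in Lemma 2 by $2/h$. With $\delta=h\eta/8000$, the error is at most $M/125+\eta/500\le M/100$. The length follows from (2). ∎

**Lemma 6 (Shape).** There is $\kappa\in\mathbb R$ with $|\theta(v_i)-\kappa z_i|\le24\eta$ for all $i=1,\dots,r$.

*Proof.* Let $M^*=\max_i|\theta(v_i)|$. If $M^*<3\eta$, take $\kappa=0$. Assume from now on that $M^*\ge3\eta$.

Consider a call in step 1 to which Lemma 5 applies. If $|\theta(v_i)|<|\theta(v_0)|$, no replacement occurs, because $1.01<2\cdot0.99$. If $|\theta(v_i)|\ge3|\theta(v_0)|$, a replacement occurs, because $0.99>2(1/3+0.01)$. So once a maximizing vector has been scanned, $|\theta(v_0)|\ge M^*/3\ge\eta$. Lemma 5 then applies to all remaining calls in step 1, and $|\theta(v_0)|$ never decreases.

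Take $\kappa=\theta(v_0)$ for the final $v_0$, and fix $i$. Step 2 starts with
$$|\theta(v_i)-\kappa z_i|\le\sigma|\kappa|.\tag{6}$$
Suppose (6) holds and $\sigma|\kappa|\ge8\eta$. Then Lemma 5 applies with $M=\sigma|\kappa|/8$. The quotient $\chi/\chi'$ is within $0.02/0.99<1/2$ of
$$\frac{\theta(v_i)-\kappa z_i}{\sigma\kappa}\in[-1,1].$$
Clipping does not increase this error. After the update, (6) therefore holds with $\sigma/2$.

Since $|\kappa|\le1$, a value of $\sigma$ with $\sigma|\kappa|<8\eta$ is reached by the end of the loop. At the first such value, the error in (6) is less than $8\eta$. All remaining updates together change $\kappa z_i$ by at most $2\sigma|\kappa|<16\eta$, whatever the calls return. ∎

We now verify (E1)–(E3) in an early iteration.

*Shape.* For $v=x-x'$, Lemma 6 gives
$$|\theta(v)-\kappa(s(x)-s(x'))|\le\sum_i|\alpha_i(v)|\,|\theta(v_i)-\kappa z_i|\le24\beta\eta=\epsilon.$$
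This proves (E1). Since $\eta\ge\epsilon_*/(24\beta)\ge1/(24\sqrt T)$, there are $O(r\ell)$ calls to Ratio. They take $\tilde O(r\beta^2/(\gamma\epsilon^2))$ rounds.

*Size.* The spanner property gives $\max_i|\theta(v_i)|\ge\rho/\beta\ge\epsilon_*/\beta$. By (5), $\Lambda\le8\ell r\beta/\epsilon_*$. The trial is therefore admissible, however small $\Delta$ is. Here $\rho_u=h|\Delta|/2$, so Lemma 2 gives (E2). By (2), the trial takes $\tilde O(r\beta/(\gamma\epsilon\epsilon_*))$ rounds.

*Orient.* If $|\Delta|>\epsilon$, then (5) gives $\Lambda\le4\ell/\epsilon$. Also $u_1-u_0=h\Delta$ and $\delta=h\epsilon$, so Lemma 3 gives (E3). The trial takes $\tilde O(\gamma^{-3/2}\epsilon^{-2})$ rounds.

Since $\epsilon\ge\epsilon_*$, an iteration takes $\tilde O(Q/(\epsilon\epsilon_*))$ rounds in total. Lemma 4 yields
$$\mathbb E[R_T]=\tilde O(Q/\epsilon_*+T\epsilon_*)=\tilde O(\sqrt{QT}).$$
Finally, $r\beta^2=144d^2$ in general, and $r\beta^2=4n$ on the simplex. ∎

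### B.5 Proof of Theorems 2 and 4

We bound the two terms separately, since the larger of them is at least half their sum. We use Pinsker's inequality and the chain rule for the Kullback–Leibler (KL) divergence between the laws of the agent's observations. Arms are identified with the vertices of the simplex.

**The MCAR term.** This part is standard [1, 2]. Take standard Laplace noise and $\gamma_t\equiv\gamma$. If two instances give the played action means that differ by $u$, that round contributes KL divergence $\gamma(|u|+e^{-|u|}-1)\le\gamma u^2/2$.

For $n$ arms or the simplex, start from $\mu\equiv1/2$. Some coordinate $a$ has $\mathbb E\sum_tA_{t,a}\le T/n$. Compare with $\mu'(x)=1/2+\Delta x_a$, where $\Delta=\frac12\sqrt{n/(\gamma T)}\le\frac12$. The KL divergence is at most $\gamma\Delta^2T/(2n)=1/8$, so the total variation is at most $1/4$. Under $\mu'$ we get $\mathbb E\sum_tA_{t,a}\le3T/4$, and the regret is at least $\Delta T/4$.

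For the cube, take $\mu_\sigma(x)=1/2+\Delta\langle\sigma,x\rangle$, with $\sigma\in\{\pm1\}^d$ and $\Delta=1/(2\sqrt{\gamma T})\le1/(2d)$. The regret is $\sum_i\Delta\sum_t(1-\sigma_iA_{t,i})$. Two instances that differ only in $\sigma_i$ have KL divergence at most $1/2$, and hence total variation at most $1/2$. Their expected $i$-th regret terms thus sum to at least $\Delta T$. Averaging over $\sigma$ gives regret at least $d\Delta T/2$.

**The self-censoring term.** We may assume that $\gamma$ is below a small absolute constant, since otherwise the MCAR term dominates. We construct two instances in which the peak of one noise density is a valley of the other, and the ranking of the actions is reversed.

Let $\varphi(x)=\exp(-(|x|-1/4)_+)$. Fix a smooth odd function $\psi$ with $|\psi|\le1$, supported in $[-1/8,1/8]$ and equal to $1$ on $[1/32,1/16]$. Define
$$f_\pm(x)=z\sqrt\gamma\,\varphi(x)\,e^{\pm\Gamma\psi(x)/2},\qquad q=\gamma\max\{f_+,f_-\}.$$
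By symmetry, the same constant $z$ normalizes both densities. Integrating over $[1/32,1/16]$ shows that $z\le32$. We record three properties.

- Both $\log f_\pm$ are $C(1+\Gamma)$-Lipschitz.
- Both ratios $q/f_\pm$ take values in $[\gamma,1]$.
- We have $q\le32\gamma\varphi$ everywhere, and $q\le32\gamma^{3/2}\varphi$ outside $[-1/8,1/8]$.

Let $\phi(x)=x_1$ on the cube, and $\phi(x)=2x_1-1$ on the simplex or its vertices. Put $\Delta=c_1\gamma^{-3/4}T^{-1/2}$, where $c_1\le1/16$ is a small constant. Since $T\ge\gamma^{-3}$, we have $\Delta\le c_1\gamma^{3/4}$.

In instance $\pm$, the outcome is $1/2\pm\Delta\phi(A_t)+\xi^\pm_t$, where $\xi^\pm_t$ has density $f_\pm$. An outcome $1/2+y$ is observed with probability $q(y)/f_\pm(y)$, so Assumption 2 holds. The densities are even outside $[-1/8,1/8]$, which gives $|\mathbb E\xi^\pm_t|\le1/8$. Move this mean into $\mu$. Then $\mu$ takes values in $[0,1]$, and the centered noise has tail at most $e^{3/8-x}\le2e^{-x}$. So Assumption 1 holds.

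Fix an action $x$ and let $u=\Delta\phi(x)$. The observed values of $Y-1/2$ have sub-probability densities
$$q_\pm(y)=q(y)\,\frac{f_\pm(y\mp u)}{f_\pm(y)}.$$
Because $(1+\Gamma)\Delta\le C$, both are within a constant factor of $q$. Their log-ratio is
$$\log\frac{q_+(y)}{q_-(y)}=\log\frac{\varphi(y-u)}{\varphi(y+u)}+\frac\Gamma2\big(\psi(y-u)+\psi(y+u)-2\psi(y)\big).$$

For $|y|\le3/16$, the first term vanishes and the second is at most $C\Gamma\Delta^2$ in absolute value. For $|y|>3/16$, the second term vanishes and the first is at most $2\Delta$ in absolute value. Therefore
$$\int\frac{(q_+-q_-)^2}{q_-}\le C\big(\gamma\Gamma^2\Delta^4+\gamma^{3/2}\Delta^2\big)\le C'\gamma^{3/2}\Delta^2.\tag{7}$$
The last step uses $\Gamma^2\Delta^2\le\Gamma^2\gamma^{3/2}\le C\sqrt\gamma$.

For small $\gamma$ we have $\int q_-\le1/2$. The event that the outcome is missing contributes $(\int(q_+-q_-))^2/(1-\int q_-)$ to the $\chi^2$ divergence. By Cauchy–Schwarz, this is at most the integral in (7).

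KL divergence is at most $\chi^2$ divergence. Over $T$ rounds it is therefore at most $2C'T\gamma^{3/2}\Delta^2=2C'c_1^2$, which is at most $1/2$ for small $c_1$. The total variation is then at most $1/2$. The two regrets are $\Delta\sum_t(1\mp\phi(A_t))$, so their expectations sum to at least $\Delta T=c_1\sqrt T/\gamma^{3/4}$. ∎

### B.6 Proof of Proposition 1

For $\tau\in\{1,\ 1-1/(2\ell)\}$, take means $1/2\pm\tau/4$ and noise $N(0,\tau)$. The two gaps differ by $1/(4\ell)$. Under the two arms, $Y-1/2$ has densities
$$F_\tau(y)\,e^{\pm y/4},\qquad F_\tau(y)=(2\pi\tau)^{-1/2}e^{-y^2/(2\tau)-\tau/32}.$$

On $|y|\le\sqrt\ell$, the two functions $F_\tau$ are within a factor of $2$ of each other. There, let instance $\tau$ reveal the outcome with probability $\min_{\tau'}F_{\tau'}(y)/F_\tau(y)$. Elsewhere, let it always reveal the outcome. These mechanisms do not depend on the arm, and they take values in $[1/2,1]$.

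For each arm, the observed laws in the two instances agree on $|y|\le\sqrt\ell$. An outcome falls outside this range with probability at most $e^{-(\sqrt\ell-1/4)^2/2}\le T^{-8}$. So the laws of the agent's observations over $T$ rounds are within total variation $2T^{-7}\le1/2$. The expected errors in the two instances then sum to at least $1/(8\ell)$. ∎

### B.7 Proof of Proposition 2

In each case we give two instances with the same observed law for each arm, opposite optimal arms, and a constant gap. Their expected regrets sum to the gap times $T$.

1. Let $f$ be the standard Laplace density, and take means $(3/4,1/4)$ or $(1/4,3/4)$. Reveal an outcome $y$ of arm $a$ with probability
$$e^{-1/4}\,\frac{f(y-1/2)}{f(y-\mu(a))}\in[e^{-1/2},1].$$
The observed sub-probability density is always $e^{-1/4}f(y-1/2)$.

2. On the outcomes $(0,\frac12,1)$, give the arms the laws $(\frac14,\frac14,\frac12)$ and $(\frac16,\frac12,\frac13)$. Use observation probabilities $(1,\frac23,\frac12)$. The first arm is better by $1/24$. The observed masses are $(\frac14,\frac16,\frac14)$ and $(\frac16,\frac13,\frac16)$, and both are symmetric. Reflecting the instance by $y\mapsto1-y$ therefore preserves the observed laws and reverses the ranking.

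3. Let $\mathbb P(\xi=x)\propto e^{-|x|}$ on $\frac12\mathbb Z$, which satisfies Assumption 1. Take $\mu(1)=1/2$ and $\mu(2)=1/2\pm1/4$. The outcomes of arm 1 lie in $\frac12\mathbb Z$, and those of arm 2 lie in $\frac14+\frac12\mathbb Z$. The two possible mass functions $p_\pm$ of arm 2 are within a factor $e^{1/2}$ of each other. Reveal outcomes in $\frac14+\frac12\mathbb Z$ with probability $\min\{p_+,p_-\}/p_\pm$, and reveal all other outcomes. Each mechanism depends only on the outcome, and the observed laws coincide. ∎
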